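# The Hierarchical Continuous Pursuit Automaton as a Sampler: Limit Laws for Environments with *Very Large* Numbers of Actions

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Hierarchical Continuous Pursuit Automaton (HCPA) was proposed for environments with so many actions that a single probability vector falls below machine accuracy. Its ε-optimality, however, concerns a fixed number $R$ of actions and a learning parameter $\lambda$ tending to zero. We ask what the scheme does when $R$ is much larger than $1/\lambda$. With impartial tie-breaking, it becomes a sampler with an *integer* exponent. If $1/\lambda=R^{\theta+o(1)}$ and $1-\frac1{m-1}<\theta<1-\frac1m$, it settles in a region of the tree with probability proportional to the sum of the $m$-th powers of the reward probabilities there. The time of this decision has a Weibull limit that does not involve $\lambda$. Further down the tree, the exponent rises through $m+1,m+2,\dots$ at explicit scales. These accumulate at subtrees of size about $1/\lambda$, below which the scheme optimizes. Consequently, the HCPA can be far worse than pure chance, and decreasing $\lambda$ can take its accuracy from nearly one to nearly zero. In the same regime, the non-hierarchical pursuit automaton is nearly optimal, and so is the HCPA with randomly shuffled actions.**

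Keywords: *Learning Automata (LA), Pursuit LA, Hierarchical LA, Expediency, Birthday problem.*

## I. Introduction

A Learning Automaton (LA) repeatedly chooses one of $R$ actions, and a random Environment rewards action $i$ with an unknown probability $d_i$. The LA is *expedient* if it eventually earns more than a uniformly random choice. It is *ε-optimal* if a small enough learning parameter brings it arbitrarily close to the best action [2].

**Pursuit-based LA:** The Continuous Pursuit Automaton (CPA) of Thathachar and Sastry [3] moves its probability vector, by a step $\lambda$, towards the action with the highest reward estimate. Its finite-time behavior and its ε-optimality are studied in [4, 5, 6].

**Hierarchical LA:** Trees of automata go back to Thathachar and Ramakrishnan [7], and trees of pursuit automata to Papadimitriou [8]. In the HCPA of Yazidi, Zhang, Jiao and Oommen [1], the actions are the leaves of a binary tree. Every internal node is a two-action CPA that passes the larger of its two estimates to its parent. Later work discretized this scheme [9] and accelerated it by reordering the leaves [10].

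**Proofs of Convergence:** The analyses in [1, 4, 6, 9] rest on *moderation*: $\lambda$ is chosen so small that every action is tried many times before the automaton commits itself. They therefore say nothing when most actions are never tried.

**Other related Research Directions:** Bandits with more arms than can be explored are studied in [11, 12], where the means are drawn independently from a prior. Our analysis leads instead to the multiple birthday problem. For independent draws, the Weibull limit of the first $m$-fold repeat and its derivation by Poisson embedding are classical [13, 14, 15, 16], and we use that method. The recent paper [17] uses collisions to sample from a power of a distribution. What is new here is that an adaptive hierarchy, designed to maximize, reduces to a sequence of such collision problems.

### A. Problem Statement: The HCPA when $R\gg1/\lambda$

The motivation given in [1] is that the components of an $R$-dimensional probability vector may fall below machine accuracy. But the step $\lambda$ must also be representable. On a fixed-point machine that cannot hold $1/R$, we necessarily have $\lambda>1/R$. The convergence theorem of [1] does not cover this case, and the values of $\lambda$ reported there satisfy $\lambda R<1$.

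We therefore ask: *which action does the HCPA choose when $\lambda R$ is large?* To our knowledge, this question has not been considered.

### B. Contributions of the Paper

1) We find the limiting law of the region that the HCPA selects, and of the time at which it does so (Theorem 5).
2) We describe the lower levels too. At a node with between $\lambda^{-r/(r-1)}$ and $\lambda^{-(r-1)/(r-2)}$ actions, the winning path enters a child with probability proportional to that child's $\sum d_i^{\,r}$ (Theorem 6). Nodes with somewhat fewer than $1/\lambda$ actions choose nearly optimally (Theorem 7).
3) We show that with dummy actions added as suggested in [1], the HCPA need not be expedient, and its accuracy need not be monotone in $\lambda$ (Corollary 2).
4) We show that shuffling the actions restores near-optimality (Corollary 1), and that the CPA needs no such repair (Theorem 8).

### C. Organization of the Paper

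Section II describes the scheme and the regime. Section III proves the limit laws. Section IV applies them and compares the HCPA with the CPA. Section V concludes.

## II. The HCPA with Very Many Actions

### A. Rationale for Our Analysis

When repeated selections are rare, the largest estimate in a subtree only records the longest unbeaten run of rewards of one of its actions. Runs of length $m-1$ appear after about $R^{1-1/(m-1)}$ iterations. If this is much less than $1/\lambda$, they appear on both sides of a node before that node has moved appreciably. The nodes are then tied, and the tree samples almost uniformly.

The ties end with the first run of length $m$, after about $R^{1-1/m}$ iterations. If this is much more than $1/\lambda$, the upper levels freeze towards that run before a competitor appears. The run belongs to action $i$ with probability proportional to $d_i^m$. The process then repeats in a smaller subtree, with runs of length $m+1$.

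### B. Construction of the Hierarchy

The $R=2^K$ actions are the leaves of a complete binary tree. We identify a node $v$ with the set of actions below it, and call $|v|$ its size.

Fix $\beta>0$ and an integer $k_0\ge0$. Each action is either *real*, with $d_i\in[\beta,1]$, or a *dummy*, with $d_i=0$. There is at least one real action, and the dummies, if any, form a union of nodes of depth $k_0$. The Environment is otherwise arbitrary and may depend on $R$.

A node is a *fork* if both its children contain real actions, and a *funnel* if exactly one does. All funnels have depth less than $k_0$. For a real action, put
$$\pi_i=2^{-(\text{number of forks above } i)},$$
and put $\pi_i=0$ for a dummy. This is a probability vector, with $1/R\le\pi_i\le2^{k_0}/R$ on real actions. Without dummies it is uniform.

### C. The Algorithm

We use the update rule and the initialization of [1], with a fixed threshold $T\in[3/4,1)$. The estimate of an action is
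$$\hat d_i=\frac{1+\text{number of rewards of } i}{2+\text{number of selections of } i}.$$
The *report* of a node is the largest estimate below it. Every internal node starts with the probability vector $(1/2,1/2)$. An iteration has three steps.

1) Select an action by descending from the root according to these vectors. Observe the response, and update the estimate and the reports.
2) If the response is a reward, every unfrozen node on the selected path replaces its vector $p$ by $(1-\lambda)p+\lambda e$. Here $e$ is the unit vector of the child with the larger report. Ties are decided by independent fair coins.
3) A component that exceeds $T$ is rounded to one, and its node is frozen permanently.

### D. Notation and Definitions

A *survivor* is an action selected infinitely often. If the automaton converges, its final action is the only survivor. An action or node is *reachable* if it currently has a positive probability of being selected.

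We let $R\to\infty$ with $1/\lambda=R^{\theta+o(1)}$, where $0<\theta<1$ unless stated otherwise. Let $m\ge2$ be the least integer with $\theta<1-1/m$. We call $\theta$ *critical* if $\theta=1-1/(m-1)$. The relevant scales are
$$s_1=\infty,\qquad s_r=\lambda^{-r/(r-1)}\quad(r\ge2).$$
Fix an *order* $r\ge m$, and a number $\eta>0$ that is sufficiently small in terms of $\theta$ and $r$.

- $L$ is the largest power of two not exceeding $\min\{R,\,s_{r-1}R^{-\eta}\}$. Nodes of size $L$ are called *blocks*.
- $S$ is the least power of two that is at least $s_rR^\eta$.
- $\tau$ is the first iteration at which some action receives its $r$-th reward, and $I$ is that action.
- An action is *ready* if it has been selected exactly $r-1$ times and was rewarded each time.
- $\zeta=K^{-2}$, $\xi=3/K$, $n_0=\lfloor\zeta/(2\lambda)\rfloor$ and $b=\lceil\lambda^{-1}\ln\frac1{1-T}\rceil$.

For small $\eta$ we have $L\ge s_rR^{6\eta}$. Note also that $b$ consecutive updates in one direction freeze any node.

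Theorems 2–4 apply in each of the following settings.

- **Setting A:** $r=m$ and $\theta$ is not critical. Then $L=R$. Dummies are allowed.
- **Setting B:** $r\ge\max\{m,3\}$, and there are no dummies.

The letters $c,C$ denote positive constants independent of $R$, and "w.h.p." means with probability tending to one.

### E. Remarks

1) No tie rule is specified in [1]. Our results for the HCPA also hold if a tied node stays where it is, or moves towards $(1/2,1/2)$, since the coin estimate in Theorem 2 is then unnecessary. We do not treat rules that favor one child.
2) Only the selected path is updated. Hence a subtree, observed at its own visits, evolves as an HCPA in its own right.
3) We often use bounds on conditional probabilities that hold w.h.p. In such cases the process is understood to be stopped when the bound first fails. This changes probabilities by $o(1)$.

## III. Proof of the Limit Laws

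### A. The Moderation Property

We cannot require that every action be tried often. The following substitute says that many actions are tried a few times.

**Theorem 1:** In each of $n$ trials, at most one element of a set $\mathcal A$ is drawn. Suppose that, given the past, each element is drawn with probability at least $q$. Fix $j\ge1$, and put $\nu=|\mathcal A|\min\{1,(nq)^j\}$. With probability at least $1-2e^{-c\nu}$, at least $c\nu$ elements are drawn $j$ or more times. Here $c$ depends only on $j$.

**Proof:** Generate the trials from independent uniform variables on $[0,1]$, reserving a fixed interval of length $q$ for each element. It suffices to count the hits of these intervals.

Replace $n$ by a Poisson number with mean $n/2$. This exceeds $n$ with probability at most $e^{-cn}$, and $n\ge\nu$. The numbers of hits are now independent Poisson variables with mean $nq/2$. Each is at least $j$ with probability at least $c\min\{1,(nq)^j\}$. Chernoff's bound completes the proof. □

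### B. The Balance Property

**Theorem 2:** There is $t_0=O(1/\lambda)$ such that w.h.p. the following holds for every node $v$ with $|v|\le L$, for as long as no action of $v$ has been rewarded $r$ times.

(a) If $v$ is a fork, both its probabilities are within $\zeta$ of $1/2$.

(b) If $v$ is a funnel, the child containing real actions has probability at least $1/2-\zeta$. After iteration $t_0$ it has probability one.

**Proof:** If $|v|<K^4$, then $v$ is updated at most $rK^4\le n_0$ times during the period in question, and so moves by at most $\zeta/2$. Assume that $|v|\ge K^4$, as is the case for all funnels.

During the first $n_0$ visits to $v$, no node in its subtree moves by more than $\zeta/2$. Each of these visits therefore selects each action of $v$ with probability at least $1/(2|v|)$.

Let $w$ be a child of $v$ containing real actions. Generate the response sequences of all actions in advance. Except with probability $e^{-cK^4}$, at least $c|v|$ actions of $w$ have sequences that begin with $r-1$ rewards. Condition on the sequences, and apply Theorem 1 to these actions with $j=r-1$. By the definition of $L$,
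$$\nu\ge c\min\{|v|,\ n_0^{\,r-1}/|v|^{r-2}\}\ge cK^4 .$$
Thus, except with probability $O(e^{-cK^4})$, at least $K^3$ actions of $w$ become ready during the first $n_0$ visits to $v$.

Now remove the conditioning. A ready action that is selected again receives its $r$-th reward with probability at least $\beta$. So, except with probability $(1-\beta)^{K^2}$, fewer than $K^2$ ready actions are penalized before the first $r$-th reward in $v$.

Consequently, $w$ contains a ready action from visit $n_0$ until that reward. Its estimate is $r/(r+1)$, which is the largest possible for an action with fewer than $r$ rewards. Hence $w$ reports exactly $r/(r+1)$ throughout this period.

If $v$ is a fork, all its updates in this period are therefore ties. Let $y_n$ be the deviation of its first component from $1/2$ after $n$ of them. Then
$$y_n=(1-\lambda)^ny_0+\frac\lambda2\sum_{j=1}^n(1-\lambda)^{n-j}\sigma_j ,$$
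where $|y_0|\le\zeta/2$ and the $\sigma_j$ are independent fair signs. By Hoeffding's inequality, the second term exceeds $\zeta/2$ in absolute value with probability at most $2e^{-\zeta^2/(2\lambda)}$. Only $n\le rR$ can occur. A union bound over $n$ and $v$ proves (a).

If $v$ is a funnel, its other child reports at most $1/2$, so all its updates after visit $n_0$ favor $w$. This proves the first part of (b), and shows that $n_0+b$ updates freeze $v$ towards $w$. It also follows that, before $\tau$, every real action has probability at least $1/(2R)$. Each iteration thus yields a reward below a given funnel with probability at least $c$. There are at most $2^{k_0}$ funnels, so Chernoff's bound gives the second part. □

Let $P(i\mid v)$ be the probability that a visit to $v$ selects $i$. Multiplying along paths, Theorem 2 gives, for the same nodes and periods,
$$P(i\mid v)\le \frac C{|v|}\ \text{ for all } i\in v,\qquad P(i\mid v)\ge\frac1{2|v|}\ \text{ for real } i\in v. \tag{1}$$
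If $v$ contains real actions, then after iteration $t_0$, or from the start if there are no dummies,
$$(1-\xi)\frac{\pi_i}{\pi(v)}\le P(i\mid v)\le(1+\xi)\frac{\pi_i}{\pi(v)}. \tag{2}$$

For each block $B$ we define an *extended process*. It follows the HCPA on $B$ until an $r$-th reward has occurred or one of these bounds fails, and afterwards samples from $\pi(\cdot\mid B)$. It therefore never violates the bounds. W.h.p., every block agrees with its extended process up to and including its first $r$-th reward.

At visits to which (2) applies, we reserve an interval of length $(1-\xi)d_i\pi_i/\pi(B)$ for the outcome "$i$ is selected and rewarded", as in the proof of Theorem 1. Rewards produced by these intervals are called *regular*, and all others are *irregular*. The regular outcomes are independent and identically distributed. An irregular reward of $i$ at such a visit has conditional probability at most $C\xi/L$.

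### C. Counting Repeated Selections

Write $D_r(v)=\sum_{i\in v}d_i^{\,r}$.

**Theorem 3:** W.h.p., every block $B$ has the following properties.

(a) At most $KL^{1-1/r}$ visits to $B$ are made up to its first $r$-th reward.

(b) Suppose that $B$ has had $n$ visits, not going beyond that reward, and put $x=n/L$. For every node $v\subseteq B$ and $1\le a\le r$, at most $K^2+C|v|x^a$ actions of $v$ have been selected $a$ or more times.

(c) In Setting B, for the same $n$ and $v$, and uniformly when $|v|x^{r-1}\ge R^\eta$,
$$\sum_{i\in v\text{ ready}}d_i=(1+o(1))\,\frac{x^{r-1}}{(r-1)!}\,D_r(v).$$

**Proof:** We work with the extended process. Every exceptional probability below is $O(e^{-cK^2})$, which permits a union bound over $B,v,n$ and $a$.

For (a), apply Theorem 1 to the rewards of the real actions, with $q=\beta/(2L)$ and $j=r$. Here $\nu\ge cK^r$.

For (b), specify $h$ actions of $v$, and $a$ visits for each of them. By (1), the probability that some $h$ actions are each selected $a$ times is at most
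$$\binom{|v|}{h}\,n^{ah}\Big(\frac CL\Big)^{ah}\le\Big(\frac{e|v|(Cx)^a}{h}\Big)^h .$$
This is at most $e^{-K^2}$ once $h\ge K^2+e^2|v|(Cx)^a$.

For (c), let $H$ be the sum of $d_i$ over the actions of $v$ with at least $r-1$ regular rewards. It is monotone in the number of visits. Since $n\ge R^\eta$, we may sandwich $n$ between Poisson numbers with means $(1\pm\xi)n$. With a Poisson number of visits, the actions contribute independently, and action $i$ does so with probability
$$(1+O(\xi+x))\,(d_ix)^{r-1}/(r-1)!.$$
By (a), $x\to0$. Chernoff's bound, with relative error $\xi$, gives the asserted formula for $H$.

The sum over ready actions differs from $H$ only through actions of two kinds: those selected at least $r$ times, and those having $r-1$ rewards of which at least one is irregular. By (b), there are at most $K^2+C|v|x^r$ of the first kind. Repeating the argument for (b), with one factor $C/L$ per action replaced by $C\xi/L$, bounds the second kind by $K^2+C\xi|v|x^{r-1}$. Both numbers are $o(|v|x^{r-1})$. □

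### D. The Descent Property

We next show that a single run of length $r$ decides the whole path down to size $S$.

**Theorem 4:** Suppose that w.h.p., at iteration $\tau$, the action $I$ has never been penalized, no dummy is reachable, and at most $4R^{2\eta}$ blocks are reachable. Then w.h.p., within $CK/\lambda$ further iterations, the automaton is confined permanently to the node $V$ of size $S$ containing $I$. Up to that moment, no action has received $r+1$ rewards.

**Proof:** Let $v_0,\dots,v_K$ be the path from the root to $I$, with $v_k=V$. The *chase* begins after iteration $\tau$, and ends when $V$ has received $b$ further rewards. It is *interrupted* if, by then, $I$ is selected again or another action receives its $r$-th reward.

Until an interruption, $I$ has the estimate $(r+1)/(r+2)$, which exceeds all others. Every update at a node $v_j$ therefore favors $I$, and an uninterrupted chase freezes $v_0,\dots,v_k$ towards $I$. It remains to bound the length of the chase and the probability of an interruption.

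*Numbers of visits.* The nodes $w_j=v_j\setminus v_{j+1}$ for $j<k$, together with $V$, partition the actions. Each receives at most $b$ rewards during the chase, because $b$ rewards in $w_j$ freeze $v_j$. Every visit is rewarded with conditional probability at least $\beta$. So w.h.p. each of these nodes is visited at most $N=\lceil3b/\beta\rceil$ times, and the chase lasts at most $(K+1)N$ iterations.

*Selection probabilities inside $V$.* For $j\ge k$, let $M_j$ be the number of rewards in $v_j$ during the chase. Thus $M_j\le b$. When the chase begins, the probabilities at $v_j$ are within $\zeta+\lambda$ of $1/2$. During its first $1/(5\lambda)$ updates, its child off the path therefore has probability at least $1/4$. A rewarded visit then goes to that child with conditional probability at least $\beta/4$.

Apply Chernoff's bound to the first $n$ rewarded visits, for all $j$ and all $\zeta/\lambda\le n\le1/(5\lambda)$. Since $b=O(1/\lambda)$, we obtain that w.h.p.
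$$M_{j+1}\le(1-c)M_j\qquad\text{whenever } M_j\ge\zeta/\lambda .$$
Hence $M_{k+J}<\zeta/\lambda$ for a deterministic $J=O(\log K)$. The path nodes from depth $k+J$ onwards thus remain within $3\zeta$ of $1/2$. The nodes off the path are covered by Theorem 2. It follows that, throughout the chase,
$$P(i\mid V)\le2^J(1+6\zeta)^K/|V|=R^{o(1)}/|V|. \tag{3}$$

*Interruptions.* Divide the reachable actions into *pieces*: the node $V$, the nodes $w_j$ inside the block of $I$, and the other reachable blocks. Every piece $w$ satisfies $S\le|w|\le L$ and is visited at most $N$ times. By (1) and (3), a given action of $w$ is selected at least $h$ times in the chase with probability at most $\big(R^{o(1)}/(\lambda|w|)\big)^h$. In particular, w.h.p. $I$ is not selected again.

By Theorem 3(a) and (b), for $0\le a<r$, at most $R^{o(1)}|w|^{1-a/r}$ actions of $w$ have $a$ rewards at iteration $\tau$. Each needs $r-a$ further selections to interrupt the chase. The probability that one of them does so is at most
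$$R^{o(1)}\sum_{a=0}^{r-1}\frac{|w|^{1-a/r}}{(\lambda|w|)^{r-a}}
=R^{o(1)}\sum_{h=1}^{r}\Big(\frac{s_r}{|w|}\Big)^{h(r-1)/r}
\le R^{o(1)}\Big(\frac{s_r}{|w|}\Big)^{1/2}.$$
The at most $K+1$ pieces inside the block of $I$ contribute $R^{-\eta/2+o(1)}$ in total. The other blocks contribute at most $4R^{2\eta}R^{-3\eta+o(1)}$. Both quantities tend to zero. □

### E. The Sampling Law

Define
$$Z_m=\sum_i(\pi_id_i)^m,\qquad \mu_m(i)=\frac{(\pi_id_i)^m}{Z_m},\qquad t_m=\Big(\frac{m!}{Z_m}\Big)^{1/m}.$$
The time $t_m$ is of order $R^{1-1/m}$, so $K/\lambda=o(t_m)$. Without dummies, $\mu_m(i)$ is proportional to $d_i^m$.

**Theorem 5:** Let $\theta$ be non-critical, and let $r=m$.

(a) The total variation distance between the law of $I$ and $\mu_m$ tends to zero.

(b) For every $y\ge0$, $\Pr(\tau>y\,t_m)\to e^{-y^m}$.

(c) W.h.p., every action selected after iteration $\tau+CK/\lambda$ lies in the node of size $S$ containing $I$.

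In particular, the survivors lie in a node $v$ of size $S$ that is asymptotically drawn with probability $\mu_m(v)$.

**Proof:** Use the extended process of the root, regarding all rewards up to iteration $t_0$ as irregular. Let $(\tau',I')$ be defined like $(\tau,I)$, but counting only regular rewards. Fix a constant $A$.

Place the iterations after $t_0$ at the points of a Poisson process of unit rate. The regular rewards of the actions then form independent Poisson processes with rates $a_i=(1-\xi)\pi_id_i$. The joint density of the first time $z$ at which one of them has $m$ points, and of its index $i$, is
$$\frac{a_i^mz^{m-1}e^{-a_iz}}{(m-1)!}\prod_{j\ne i}\Pr\{\mathrm{Poisson}(a_jz)<m\}.$$
For $z\le At_m$, all the $a_jz$ tend to zero uniformly. The density therefore equals
$$(1+o(1))\;\mu_m(i)\;\frac{mz^{m-1}}{t_m^m}\,e^{-(z/t_m)^m},$$
uniformly in $i$ and $z$. The law of large numbers converts Poisson time into iterations, and $t_0=o(t_m)$. Since $A$ is arbitrary, (a) and (b) hold for $(\tau',I')$.

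Now count the sets of $m$ iterations, up to $At_m$, that all reward the same action and include an irregular reward. Their expected number is at most
$$R\Big(\frac{CAt_m}R\Big)^{m-1}\frac{C(\xi At_m+t_0)}R\longrightarrow0 .$$
Hence $(\tau,I)=(\tau',I')$ w.h.p., which proves (a) and (b).

The expected number of actions selected $m+1$ times by iteration $At_m$ is $O(R^{-1/m})$. So w.h.p. $I$ has never been penalized at iteration $\tau$. Also, $\tau>t_0$ w.h.p., so no dummy is then reachable. There is only one block, and Theorem 4 gives (c). □

### F. The Law at the Lower Levels

Each lower band of levels obeys a similar law with a larger exponent. This also holds for critical $\theta$.

**Theorem 6:** Suppose that there are no dummies, and let $r\ge m$. Let $B$ and $V$ be the nodes of sizes $L$ and $S$ containing $I$. W.h.p. all survivors lie in $V$, and
$$E\sum_{v\subseteq B,\ |v|=S}\Big|\Pr(V=v\mid B)-\frac{D_r(v)}{D_r(B)}\Big|\longrightarrow0 .$$
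Thus, between sizes $L$ and $S$, the winning path is asymptotically the Markov chain that moves from a node $v$ to its child $w$ with probability $D_r(w)/D_r(v)$.

**Proof:** We use induction on $r$, and prove along the way that the hypotheses of Theorem 4 hold. The case $r=2$ is contained in Theorem 5 and its proof. Let $r\ge3$.

W.h.p., from some stopping time before $\tau$, the automaton is confined to at most $4R^{2\eta}$ blocks. For $r=m$ this is true from the start, since $R\le s_{m-1}R^{o(1)}$. For $r>m$, apply Theorem 4 at order $r-1$. It confines the automaton to a node of size at most $2s_{r-1}R^\eta$ before any action has $r$ rewards.

Put $n_1=\lceil L^{1-1/r}R^{-3\eta}\rceil$. By (1) and Theorem 3(b), each of the first $n_1$ visits to a block produces its first $r$-th reward with conditional probability at most $CL^{1/r-1}$. Summing over the remaining blocks gives
$$4R^{2\eta}\,n_1\,CL^{1/r-1}=O(R^{-\eta}).$$
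So w.h.p. $B$ has had $n\ge n_1$ visits before iteration $\tau$. With $x=n/L$, and for small $\eta$, this yields
$$Sx^{r-1}\ \ge\ s_r\,s_{r-1}^{-(r-1)/r}R^{-3r\eta}\ =\ \lambda^{-\left(\frac1{r-1}-\frac1{r(r-2)}\right)}R^{-3r\eta}\ \ge\ R^\eta ,$$
because $r(r-2)>r-1$. Theorem 3(c) thus applies to every node of size $S$ in $B$.

Condition on $\tau$, on the history before that iteration, and on $B$. The law of $I$ is then exactly proportional to $P(i\mid B)\,d_i$ on the actions of $B$ having $r-1$ rewards. By (2), $P(i\mid B)=(1+O(\xi))/L$.

Among these actions, those that are not ready have been selected at least $r$ times. By Theorem 3 there are $O(K^r)$ of them, whereas there are at least $cR^\eta$ ready ones. So w.h.p. $I$ was ready, and has never been penalized. Moreover, Theorem 3(c) shows that each node $v\subseteq B$ of size $S$ contains $I$ with conditional probability $(1+o(1))D_r(v)/D_r(B)$, uniformly in $v$.

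Averaging over the history proves the limit. The hypotheses of Theorem 4 now hold, so w.h.p. the survivors lie in $V$. □

### G. Optimality at the Bottom of the Tree

The scales $s_r$ decrease to $1/\lambda$. Below this size, the usual moderation argument [1, 4] applies, in the following local form.

**Theorem 7:** Let $\theta>0$ be arbitrary, and fix $\varepsilon>0$. Let $s\le\min\{R,K^{-7}/\lambda\}$ be a power of two. W.h.p., every survivor $i$ satisfies $d_i\ge\max_{j\in v}d_j-\varepsilon$, where $v$ is the node of size $s$ containing $i$.

**Proof:** During the first $n_0$ visits to a node $v$ of size $s$, nothing in its subtree freezes, and each of its actions has probability at least $1/(2s)$. Since $n_0\ge K^5s/3$, each action is selected at least $K^4$ times, except with probability $e^{-cK^5}$.

By Hoeffding's inequality, an estimate remains within $\varepsilon/(2K)$ of its true value from the $K^4$-th selection onwards, except with probability $O(K^2e^{-cK^2})$. So w.h.p., for every such $v$, all reports in its subtree are this accurate after its first $n_0$ visits.

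Call a child *inferior* if its largest reward probability is more than $\varepsilon/K$ below that of its sibling. Within $v$, an inferior child is never pursued after these visits. For large $K$, this includes the all-dummy child of a funnel.

Suppose that an inferior child were visited infinitely often. Its parent would never freeze, and its sibling would be visited infinitely often. Each visit to the sibling reaches a real action with probability at least $3^{-k_0}$. The parent would thus be updated infinitely often towards the sibling, and would freeze, which is a contradiction.

Hence the path from $v$ to a survivor contains no inferior child. It loses at most $\varepsilon/K$ at each of at most $K$ levels. □

## IV. Consequences and Comparison with the CPA

### A. Ordered and Shuffled Environments

A large set of actions often arises from a fine grid of values of a parameter.

**Corollary 1:** Let $f:[0,1]\to[\beta,1]$ be continuous, and let $d_i=f(i/R)$.

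(a) Suppose that the actions are placed in their natural order, and that $\theta\in(0,1)$ is not critical. The position $i/R$ of any survivor converges in law to the density $f^m/\int f^m$. Its expected reward probability tends to $\int f^{m+1}/\int f^m$.

(b) Suppose that the actions are placed in a uniformly random order. For every $\theta>0$ and $\varepsilon>0$, w.h.p. every survivor has $d_i\ge\max f-\varepsilon$.

**Proof:** Part (a) follows from Theorem 5, since $S/R\to0$.

For (b), a fixed fraction $\alpha>0$ of the actions have $d_i\ge\max f-\varepsilon/2$. Take the largest $s$ allowed in Theorem 7. Every node of size $s$ contains such an action, except with probability at most $R(1-\alpha)^s\to0$. Now apply that theorem with $\varepsilon/2$. □

For example, let $f$ increase linearly from a very small $\beta$ to $1$. This is essentially the uniform benchmark of [1], sorted. The limiting reward is close to $3/4$ for $0<\theta<1/2$, close to $4/5$ for $1/2<\theta<2/3$, close to $5/6$ for $2/3<\theta<3/4$, and so on. After shuffling, it is $1$ for every $\theta$.

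### B. Environments with Dummy Actions

When the number of actions is not a power of two, [1] suggests completing the tree with actions of reward probability zero. This padding increases the weights $\pi_i$ of the neighboring real actions, and Theorem 5 raises these weights to the power $m$.

Fix a power of two $g\ge4$. Give the first $R/2$ leaves the reward probability $1$, and the next $R/(2g^5)$ leaves the reward probability $g^{-3}$. Let the remaining leaves be dummies.

**Corollary 2:** In this Environment, the probability that all survivors are optimal tends to
$$\begin{cases} g/(g+1), & 0<\theta<1/2,\\ 1/(1+g^{2m-5})\le1/(g+1), & 1/2<\theta<1,\ \theta\text{ not critical},\\ 1, & \theta>1.\end{cases}$$

**Proof:** The optimal actions have $\pi_i=1/R$, and the other real actions have $\pi_i=g^5/R$. The odds of the second group against the first under $\mu_m$ are
$$g^{-5}(g^5g^{-3})^m=g^{2m-5}.$$
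Theorem 5 gives the first two cases. Theorem 7 with $s=R$ gives the third. □

In the middle range, the long-run expected reward is at most $1/(g+1)+g^{-3}+o(1)$. A random real action earns at least $1-g^{-5}$, and even a random leaf earns at least $1/2$. The HCPA is therefore not expedient there.

The example also bears on the tuning procedure of [1], which decreases $\lambda$ until repeated runs succeed. For large $g$, nearly certain success at one value of $\lambda$ is followed by nearly certain failure at smaller values.

### C. Comparison with the CPA

Consider a single $R$-action CPA with the same estimates and threshold, started from the uniform vector. After each reward, it pursues a *leader* chosen uniformly among the actions with the largest estimate.

Its selections can be generated without any number as small as $1/R$. Go backwards through the list of past leaders, stopping at each with probability $\lambda$, and choose uniformly if the list is exhausted.

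**Theorem 8:** Let $\theta>0$, and fix $\alpha,\varepsilon>0$. Suppose that there are no dummies, and that at least $\alpha R$ actions have $d_i\ge d^\circ$. W.h.p., every survivor of the CPA has $d_i\ge d^\circ-\varepsilon$.

**Proof:** Generate the response sequences in advance. Call an action *sound* if its first response is a reward, and its estimate is at least $d^\circ-\varepsilon/2$ from its $j$-th selection onwards. For a large constant $j$, Hoeffding's inequality shows that an action with $d_i\ge d^\circ$ is sound with probability at least $\beta/2$. So w.h.p. at least $\alpha\beta R/4$ actions are sound. Condition on such sequences.

Fix $n$. Up to an event of probability $o(1)$, the first $2n$ selections coincide with independent uniform draws and are distinct. Except with probability $O(e^{-cn})$, the first $n$ of them include $cn$ sound actions, and the next $n$ yield $cn$ rewards.

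At each of these rewards, the leader is uniform among at most $2n$ actions with estimate $2/3$. Until half of those sound actions have led, a new one is therefore chosen with probability bounded below. Hence, except with probability $O(e^{-cn})+o(1)$, at least $cn$ sound actions have been leaders by iteration $2n$.

Each of them retains a probability of at least $\lambda/2$ until iteration $t_1=\lfloor1/(2\lambda)\rfloor$. No freezing occurs by then, since every component is at most $1/2+1/R$. By Theorem 1, one of them is selected $j$ times by $t_1$, except with probability $O(e^{-cn})$. Since $n$ is arbitrary, w.h.p. the largest estimate is at least $d^\circ-\varepsilon/2$ at all times after $t_1$.

Call an action *poor* if $d_i<d^\circ-\varepsilon$. W.h.p., no poor action has an estimate this large from its $K^2$-th selection onwards. So after $t_1$, a poor action can lead only while it has fewer than $K^2$ selections.

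Also w.h.p., any action that spends $\lfloor1/(10\lambda)\rfloor$ iterations with probability at least $0.6$ is selected $K^2$ times during the first that many such iterations. Rising from $0.6$ to above $T$ takes longer than this. So the CPA does not freeze on a poor action.

Finally, suppose that the CPA never freezes. A poor survivor would eventually cease to lead, and its probability would then shrink by the factor $1-\lambda$ at every reward. Rewards have conditional probability at least $\beta$, so its selection probabilities would be almost surely summable. By the conditional Borel–Cantelli lemma, it would be selected only finitely often, which is a contradiction. □

In the ordered Environment of Corollary 1, the CPA thus attains $\max f$ in the limit. With the same $\lambda$, the HCPA attains $\int f^{m+1}/\int f^m$, which is strictly smaller unless $f$ is constant.

### D. Discussions

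These results are asymptotic. They do not conflict with the ε-optimality theorem of [1], in which $R$ is fixed first. We have not determined the choices made in the narrow bands of levels around the sizes $s_r$, where several runs of equal length can compete. Also, Theorem 5 gives the time at which the automaton commits to a region, and we have not bounded the time that it needs to finish inside that region.

## V. Conclusions

We have determined how the HCPA chooses when the number of actions far exceeds $1/\lambda$. In this regime the "max" operator records birthday coincidences. The upper levels sample according to an integer power of the reward probabilities, and this power increases by one at each scale $\lambda^{-r/(r-1)}$. Optimization takes place within subtrees of size about $1/\lambda$.

The placement of the actions is therefore decisive. A natural ordering can cost a constant amount of reward, and padding can cost almost all of it. A random ordering is nearly optimal whenever there are no dummies and a fixed fraction of the actions are nearly optimal. The laws at the critical scales, and the corresponding theory for the discretized hierarchy [9], remain open.
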